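# THE PRICE OF FREEZING: NEARLY TIGHT BOUNDS FOR EXPERT EXPANSION IN CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Mixture-of-Experts (MoE) models avoid forgetting in continual learning (CL) by freezing their experts and adding a new one whenever no frozen expert fits the incoming task. Existing theory argues that finitely many experts can cover an infinite task stream, but it does not compare the resulting pool with the smallest pool chosen in hindsight. This work determines that ratio, up to logarithmic factors, for deterministic expansion on $d$-dimensional linear regression tasks with isotropic population loss and loss-based routing. The problem is equivalent to online unit covering in Euclidean space, where the best previous bounds we know of are $d+1$ and $\mathcal O(1.321^d)$. We give a rule whose pool is at most $\mathcal O(d^2\ln^2 d)$ times optimal on every stream. We also prove that every deterministic rule is $\Omega(d^2/(\ln^4 d\,\ln\ln d))$ times optimal on some stream, which is exponentially long in $d$. For arbitrary design matrices with $s\le d$ samples, tolerance $\epsilon$, and ground truths and competing experts of norm at most $R\ge\epsilon$, we obtain the upper bound $\mathcal O(d^2s\ln^2(2dR/\epsilon))$. These results concern the number of experts, and we make no claim of computational efficiency.

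## 1 INTRODUCTION

Continual learning (CL) asks a model to absorb a stream of tasks without losing what it has already learned. Dynamic Mixture-of-Experts (MoE) architectures meet this requirement by growing: trained experts are frozen, and tasks that they cannot handle trigger the creation of new ones (Lee et al., 2020; Ye & Bors, 2023; Wang et al., 2025). Freezing protects old knowledge, but it also makes every poorly placed expert a permanent cost.

Anonymous (2026) recently formalized this mechanism for linear regression. In that framework, an expert is created when every frozen expert exceeds an error threshold. A compactness argument is used to conclude that finitely many experts cover an infinite stream. Finiteness, however, says little about efficiency. If each new expert is simply fitted to the task that triggered it, a stream that one expert could serve may create exponentially many.

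This leaves a basic question. *If $K$ experts suffice in hindsight, how many must a learner create when it sees tasks one at a time and can never modify an expert?*

For isotropic losses, the question is the online unit covering problem of Charikar et al. (2004). Its known upper and lower bounds are exponentially far apart in the dimension. We show that the answer for deterministic learners is $d^2K$, up to powers of $\ln d$. One factor of $d$ pays for locating the hidden experts. The other pays for leaving no gaps between the regions that the frozen experts serve. The main difficulty is to show that a stream can make these two costs multiply.

In summary, our contributions are as follows:

- We give a deterministic expansion rule that adds one expert per uncovered task. For isotropic losses, it stays within a factor $\mathcal O(d^2\ln^2d)$ of the best pool in hindsight. It needs no knowledge of $K$ or of the stream length, and no relaxation of the error threshold.
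- We prove a lower bound of $\Omega(d^2/(\ln^4d\,\ln\ln d))$ for every deterministic rule in the same setting. It holds even if the learner's threshold is relaxed by a factor $1+1/d$.
- We extend the polynomial upper bound to arbitrary design matrices under a norm bound. This gives a quantitative, online counterpart of the finite-cover statement of Anonymous (2026).

## 2 RELATED WORK

**CL based on MoE.** Chen et al. (2022) study how an MoE layer separates clustered data, and Li et al. (2025) analyze MoE in continual linear regression with a fixed number of experts. Anonymous (2026) adds expansion, freezing and inheritance. We take the threshold rule and the normalized prediction error from that work, but use none of its propositions. We allow arbitrary streams and compare with the optimal pool.

**Online Unit Covering.** Charikar et al. (2004) introduced the problem and proved bounds of $\mathcal O(2^dd\log d)$ and $\Omega(\log d/\log\log\log d)$ on the deterministic competitive ratio. Dumitrescu et al. (2020) improved these to $\mathcal O(1.321^d)$ and $d+1$. These are the best earlier bounds we know of; see De et al. (2023) for an overview. The shape of the ball matters, since for axis-parallel cubes the optimal deterministic ratio is $2^d$ (Dumitrescu & Tóth, 2022).

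**Covering and Coding Techniques.** Our upper bound adapts the multiplicative weights and exponential potential of Alon et al. (2009) for online set cover. We add a smoothing of the competing experts and an amortization that works on an unbounded continuous space. Their lower bound for abstract set systems also charges a learner repeatedly in separate blocks. Our task is to achieve this effect with congruent Euclidean balls.

Coxeter et al. (1959) proved that coverings of $\mathbb R^n$ by equal balls have density $\Omega(n)$. We need a weighted version for unequal balls. We derive it from the inequality of Šidák (1967), in the manner of its use in discrepancy theory (Giannopoulos, 1997). Our codes rely on the soft-covering phenomenon of Wyner (1975).

## 3 PROBLEM SETTING AND FRAMEWORK DESIGN

Norms are Euclidean for vectors and spectral for matrices. The closed ball with center $x$ and radius $r$ is $B(x,r)$. Unspecified constants are absolute.

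### 3.1 CL with Linear Regression Tasks

**Task Definition.** The task at round $t$ has a ground truth $w_t\in\mathbb R^d$, and an expert is a vector $z\in\mathbb R^d$. Fix a tolerance $\epsilon>0$. We consider two notions of coverage.

- *Isotropic tasks.* The features have identity covariance, so the population squared loss of $z$ is $\|z-w_t\|^2$. The learner observes this loss function, or equivalently $w_t$. The expert *covers* the task if $\|z-w_t\|\le\epsilon$.
- *Arbitrary designs.* The learner observes a nonzero matrix $X_t\in\mathbb R^{d\times s}$ and the targets $y_t=X_t^\top w_t$. The expert *covers* the task if $\|X_t^\top z-y_t\|/\|X_t\|\le\epsilon$.

### 3.2 Structure of the MoE Model

**Experts and Routing.** The model holds a pool $E_t$ of frozen experts, with $E_0=\varnothing$ and $E_{t-1}\subseteq E_t$. A task is routed to the expert with the smallest loss on it. Hence a task that is covered once remains covered forever.

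### 3.3 Dynamic Expansion Framework for MoE

**Expansion Rules.** A task is a *miss* if no expert in $E_{t-1}$ covers it. An expansion rule must add experts so that $E_t$ covers the current task. It may use the entire history and any amount of computation.

**Metric.** Let $\mathrm{OPT}_t$ be the smallest number of experts that cover the first $t$ tasks. The *competitive ratio* of a rule is the supremum of $|E_t|/\mathrm{OPT}_t$ over all streams and all $t\geq1$. Let $\varrho_d$ be the infimum of this ratio over deterministic rules for isotropic tasks. By scaling, it does not depend on $\epsilon$.

**Fitting Each New Expert to Its Task.** The natural rule adds $w_t$ at each miss. It is what training to convergence on an isotropic task produces, whichever parent supplies the initialization. This rule is known to have an exponential ratio (Dumitrescu et al., 2020).

To see why, take $\epsilon=1$ and a maximal set of unit vectors with pairwise distances greater than $1$. The $60^\circ$ caps around them cover the sphere, and each cap has measure at most $e^{-d/8}$. The rule therefore creates at least $e^{d/8}$ experts, although the origin covers every task.

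## 4 ANALYSIS OF POLYNOMIAL EXPANSION

This section gives a general expansion rule (Section 4.1) and applies it to both task models (Section 4.2).

### 4.1 Expansion Guided by Past Misses

The rule maintains a weight on candidate experts, which grows on the candidates that would have covered earlier misses. A new expert is then chosen with future tasks in mind as well as the current one.

Write $A_x$ for the set of experts that cover a task $x$. Fix a class of *competitors*, meaning the experts allowed in the hindsight solution, such that every task is covered by some competitor. Suppose we have a $\sigma$-finite measure $\mu_0$ on $\mathbb R^d$, a $\sigma$-finite measure $\tau$ on an index space, numbers $\Lambda_1,\Lambda_2\ge0$, and measurable families of sets with the following properties.

- **(A1)** Each task $x$ has a set of experts $S_x$ and a set of indices $U_x$ with $\tau(U_x)\ge e^{-\Lambda_1}$. Each index $y$ has a set of experts $C_y$. For $y\in U_x$, we have $S_x\subseteq C_y\subseteq A_x$.
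- **(A2)** For all $y$ and $z$, we have $\mu_0(C_y)\le1$ and $\tau\{y:z\in C_y\}\le1$.
- **(A3)** Each competitor $c$ has a set $D_c$ with $\mu_0(D_c)=e^{-\Lambda_2}$. Whenever $c\in A_x$, we have $\mu_0(D_c\cap S_x)\ge\mu_0(D_c)/4$.

Set $\lambda=\Lambda_1+2$. The rule keeps a weight function $\omega$, initially equal to $1/\lambda$, and the measure $d\mu=\omega\,d\mu_0$. Put $f(y)=\mu(C_y)$, and let $f_0$ be the initial value of $f$. Call $y$ *exposed* if $C_y$ contains no expert of the pool. Define

$$\Phi=\int_{\text{exposed }y}\big(e^{\lambda f(y)}-e^{\lambda f_0(y)}\big)\,d\tau(y).\tag{1}$$

At a miss $x$, the rule performs one of two steps, with all choices made by a fixed convention.

(1) *Heavy miss, $\mu(S_x)\ge1$.* Add any expert in $S_x$.

(2) *Light miss, $\mu(S_x)<1$.* Multiply $\omega$ by $1+1/\lambda$ on $S'=\{z\in S_x:\omega(z)<8e^{\Lambda_2}\}$. Then add an expert in $S'$ for which the whole step increases $\Phi$ by at most $e$.

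**Proposition 4.1.** *Under (A1)–(A3), this rule is well defined. If $K$ competitors cover the stream, it creates at most*

$$32\lambda\big(\Lambda_2+\ln(16\lambda)\big)K$$

*experts.*

The proof is given in Appendix A. Every light miss raises the weight near some hidden competitor, which can happen only a bounded number of times. Every heavy miss spends potential that only light misses can supply.

### 4.2 Bounds on the Pool Size

Condition (A3) asks that a random perturbation of a competitor cover its tasks with some room to spare. The next lemma provides this.

**Lemma 4.2.** *(Smoothing) If $\xi$ is uniform in $B(0,r)\subset\mathbb R^d$, then for every vector $v$,*

$$\mathbb P\Big(\langle v,\xi\rangle\ge\frac{r\|v\|}{4\sqrt d}\Big)\ge\frac14 .$$

**Theorem 4.3.** *For isotropic tasks in any dimension $d$, there is a deterministic rule that adds exactly one expert per miss and satisfies, on every stream and at every round,*

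$$|E_t|\le Cd^2\ln^2(2d)\cdot\mathrm{OPT}_t .$$

**Theorem 4.4.** *Consider arbitrary designs with $s\le d$ and $\|w_t\|\le R$, where $s$ and $R\ge\epsilon$ are known. Let $\mathrm{OPT}^R_t$ be the smallest number of experts of norm at most $R$ that cover the first $t$ tasks. There is a deterministic rule that adds exactly one expert per miss, of norm at most $2R$, and satisfies*

$$|E_t|\le Cd^2s\ln^2(2dR/\epsilon)\cdot\mathrm{OPT}^R_t .$$

The proofs are given in Appendix B. Neither bound depends on the length of the stream. In particular, if $K$ experts cover an infinite isotropic stream, expansion stops after $\mathcal O(Kd^2\ln^2(2d))$ misses.

## 5 ANALYSIS OF THE LIMITS OF EXPANSION

We now show that the exponent in Theorem 4.3 cannot be improved. We split $\mathbb R^d$ into a *tag* space and a *bulk* space, each of dimension about $d/2$. The bulk makes complete coverage expensive (Section 5.1). The tags force the learner to pay for that coverage many times (Section 5.2).

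### 5.1 The Cost of Leaving No Gaps

Once a tag is fixed, each expert covers a ball in the bulk, and these balls have different radii. Let $V$ be the volume of a ball of radius $\sqrt n$ in $\mathbb R^n$, and put

$$N=\frac{n}{900\ln^2n}.$$

**Lemma 5.1.** *(Escape) Let $n$ be sufficiently large and let $Q\subset\mathbb R^n$ be a cube. Suppose finitely many closed balls have radii $\rho_i$ satisfying*

$$V\sum_ie^{(\rho_i^2-n)/2}\le N\,\mathrm{vol}(Q).\tag{2}$$

*Then some point within distance $\sqrt n$ of $Q$ lies in none of the balls.*

The proof is given in Appendix C. The weight in (2) is exponential in $\rho_i^2$. As a function of the tag it is therefore a Gaussian kernel, which factors over coordinates.

### 5.2 Repeated Payment for the Same Hidden Experts

Fix the constants

$$\gamma=\tanh1,\qquad b=\sqrt\gamma,\qquad a=1/b,\qquad p=(1-\gamma)/2,$$

and the parameters

$$k=\lceil10^6\ln d\rceil,\quad L=\lfloor d/(2k)\rfloor,\quad M=\lceil e^{0.35k}\rceil,\quad \Gamma=300\ln k .$$

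Let $\mathcal H=\{h\in\mathbb Z:|h/k-p|\le0.002\}$. A *code* is a list of $M$ words in $\{\pm1\}^k$, with repetitions allowed. For a code $\mathcal C$ and $v\in\mathbb R^k$, write

$$G_{\mathcal C}(v)=\sum_{c\in\mathcal C}e^{-\|v-bc\|^2/2}.$$

**Lemma 5.2.** *(Concealed Codes) Let $d$ be sufficiently large. For any points $v_1,\dots,v_m\in\mathbb R^k$, there is a code $\mathcal C$ with the following properties.*

*(a) For every $\chi\in\{\pm1\}^k$ and $h\in\mathcal H$, at least $(1-1/L)M\binom kh2^{-k}$ words of $\mathcal C$ are at Hamming distance $h$ from $\chi$.*

*(b) For every $v\in\mathbb R^k$, we have $G_{\mathcal C}(v)\le\Gamma$.*

*(c) We have $\sum_{i\le m}G_{\mathcal C}(v_i)\le m/d$.*

The proof is given in Appendix D. The lemma rests on a gap between two constants. With $H$ the binary entropy in nats,

$$\ln2-H(p)=0.3278\ldots<0.35<0.3807\ldots=\gamma/2.\tag{3}$$

The left inequality makes the code dense enough to imitate the full cube, as in (a). The right inequality makes it sparse enough that no expert serves many codewords, and that earlier experts serve almost none.

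The tag consists of $L$ blocks of length $k$, each with its own code. In stage $j$, tasks use codewords in block $j$ and arbitrary sign patterns in the other blocks. By (c), the learner must buy a new covering in every stage. By (a), one hidden pool built from all the codes serves all stages.

**Theorem 5.3.** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $d$. For every deterministic rule for isotropic tasks, there are finite streams, with arbitrarily large final pools, on which*

$$|E_t|\ge c_0\,\frac{d^2}{\ln^4d\,\ln\ln d}\cdot\mathrm{OPT}_t .$$

*This remains true if the rule is allowed tolerance $(1+1/d)\epsilon$ while $\mathrm{OPT}_t$ is measured at tolerance $\epsilon$.*

The proof is given in Appendix E. The adversary only inspects the current pool, so the bound also holds for randomized rules against an adaptive adversary. Together with Theorem 4.3, it gives our main conclusion.

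**Corollary 5.4.** *For all sufficiently large $d$, the optimal deterministic competitive ratio for isotropic expert expansion, equivalently for online unit covering in $\mathbb R^d$, satisfies*

$$c_0\,\frac{d^2}{\ln^4d\,\ln\ln d}\le\varrho_d\le Cd^2\ln^2d .$$

## 6 CONCLUSION

For isotropic regression tasks with loss-based routing, the best deterministic expansion rule loses a factor $d^{2+o(1)}$ against the best pool in hindsight. Fitting each new expert to its own task loses an exponential factor. The placement of new experts is therefore what separates polynomial from exponential overhead, and no deterministic placement avoids a nearly quadratic loss.

**Limitations.** A polylogarithmic gap remains in Corollary 5.4. Our rule stores past misses and evaluates high-dimensional integrals, and we give no efficient implementation. The lower bound uses exponentially many tasks. It leaves open the best ratio for small $\mathrm{OPT}_t$, and for randomized rules on streams fixed in advance. We do not prove that the factor $s$ in Theorem 4.4 is necessary, and we do not analyze a learned gate.

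## A PROOF OF PROPOSITION 4.1

*Proof.* The potential starts at zero and is nonnegative, because $f\ge f_0$. It is also finite. After finitely many steps, the total mass added to $\mu$ is finite, and by (A2) this mass bounds both $\sup(f-f_0)$ and $\int(f-f_0)\,d\tau$. Note also that $\lambda f_0\le1$ by (A2).

**Light misses are well defined.** Let $x$ be a light miss, and let $c$ be a competitor covering it. On $S_x\setminus S'$ the weight is at least $8e^{\Lambda_2}$. Since $\mu(S_x)<1$, we get $\mu_0(S_x\setminus S')<\mu_0(D_c)/8$. Condition (A3) then gives

$$\mu_0(D_c\cap S')\ge\mu_0(D_c)/8.\tag{4}$$

In particular, $0<\mu(S')<1$.

Draw $z$ from the normalized restriction of $\mu$ to $S'$, where $\mu$ is taken before the update. For an exposed $y$, put $u=\mu(C_y\cap S')$. The update increases $\lambda f(y)$ by exactly $u$, and $\mathbb P(z\in C_y)\ge u$. Writing $f'$ for the updated function,

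$$\mathbb E\big[\mathbf 1\{z\notin C_y\}\,e^{\lambda f'(y)}\big]\le(1-u)e^{u}e^{\lambda f(y)}\le e^{\lambda f(y)}.$$

The change in the potential is

$$\int_{\text{exposed}}\big(\mathbf 1\{z\notin C_y\}e^{\lambda f'}-e^{\lambda f}\big)\,d\tau+\int_{\text{exposed}}\mathbf 1\{z\in C_y\}e^{\lambda f_0}\,d\tau,$$

where both integrals run over the indices exposed before the step. The first has nonpositive expectation. The second is at most $e$ by (A2). Hence a suitable $z\in S'$ exists. In both kinds of step the new expert lies in $S_x\subseteq A_x$, so it covers $x$.

**Counting heavy misses.** At a heavy miss $x$, every $y\in U_x$ is exposed, because $C_y\subseteq A_x$. It also satisfies $f(y)\ge\mu(S_x)\ge1$. After an expert in $S_x$ is added, no such $y$ is exposed. Thus $\Phi$ falls by at least

$$e^{-\Lambda_1}(e^\lambda-e)\ge e^2-e>e .$$

Since $\Phi\geq0$, there are at most as many heavy misses as light misses.

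**Counting light misses.** Fix one of the $K$ competitors $c$, and consider the $\mu_0$-average of $\ln\omega$ over $D_c$. It starts at $-\ln\lambda$ and never decreases. It never exceeds $\ln(16e^{\Lambda_2})$, because only weights below $8e^{\Lambda_2}$ are increased.

By (4), every light miss covered by $c$ raises this average by at least $\frac18\ln(1+1/\lambda)\ge1/(16\lambda)$. There are therefore at most $16\lambda(\Lambda_2+\ln(16\lambda))$ such misses. Summing over the competitors and doubling gives the claim. □

## B PROOFS OF LEMMA 4.2 AND THEOREMS 4.3 AND 4.4

**Proof of Lemma 4.2.** We may assume $\|v\|=1$. Let $\nu_d$ be the volume of the unit ball in $\mathbb R^d$. The variable $\langle v,\xi\rangle$ is symmetric, and its density is at most $\nu_{d-1}/(r\nu_d)\le\sqrt d/r$. It therefore lies in $[0,r/(4\sqrt d)]$ with probability at most $1/4$. □

**Proof of Theorem 4.3.** Scale so that $\epsilon=1$, and identify each task with its ground truth. Let $\mu_0$ and $\tau$ both be Lebesgue measure divided by $\nu_d$. Put $\delta=1/(64d)$ and $r=1/(4\sqrt d)$, and take

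$$S_x=B(x,1-2\delta),\quad C_y=B(y,1-\delta),\quad U_x=B(x,\delta),\quad D_c=B(c,r).$$

Conditions (A1) and (A2) hold with $\Lambda_1=d\ln(64d)$.

For (A3), suppose $\ell=\|x-c\|\le1$. By Lemma 4.2, at least a quarter of the points $z\in D_c$ satisfy

$$\|x-z\|^2\le\ell^2-\frac{\ell}{8d}+\frac1{16d}\le1-\frac1{16d}\le(1-2\delta)^2 .$$

The middle inequality follows from convexity in $\ell\in[0,1]$. Thus (A3) holds with $\Lambda_2=d\ln(4\sqrt d)$, and Proposition 4.1 applies. □

**Proof of Theorem 4.4.** Scale so that $R=1$, and divide each dataset by $\|X_t\|$. A task is then a pair $x=(X,y)$ with $\|X\|=1$ and $y=X^\top w$, where $\|w\|\le1$. Its ground truth is a competitor that covers it.

Regard $x$ as a vector in $\mathbb R^{(d+1)s}$, of Euclidean norm at most $\sqrt{s+1}$. For any such pair write $g_x(z)=\|X^\top z-y\|^2$. Let $\tau$ be the uniform probability measure on the ball of radius $\sqrt{s+1}+1$ in this space. Let $\mu_0$ be the uniform probability measure on $B(0,2)\subset\mathbb R^d$. Then (A2) is automatic.

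Put $\delta=\epsilon^3/(256d)$ and $r=\epsilon^2/(8\sqrt d)$. Take $U_x=B(x,\delta/3)$, $D_c=B(c,r)$, and

$$S_x=\{z\in B(0,2):\sqrt{g_x(z)}\le\epsilon-2\delta\},\qquad C_{x'}=\{z\in B(0,2):\sqrt{g_{x'}(z)}\le\epsilon-\delta\}.$$

For $x'\in U_x$ and $\|z\|\le2$, the values $\sqrt{g_x(z)}$ and $\sqrt{g_{x'}(z)}$ differ by at most $\sqrt5\,\delta/3<\delta$. Hence (A1) holds with $\Lambda_1=\mathcal O(ds\ln(2d/\epsilon))$.

For (A3), let $\|c\|\le1$ and $g_x(c)\le\epsilon^2$. Since $\langle\nabla g_x(c),c-w\rangle=2g_x(c)$ and $\|c-w\|\le2$, we have $\|\nabla g_x(c)\|\ge g_x(c)$. Also,

$$g_x(c+\xi)\le g_x(c)+\langle\nabla g_x(c),\xi\rangle+\|\xi\|^2 .$$

By Lemma 4.2, at least a quarter of the points $z\in D_c$ therefore satisfy

$$g_x(z)\le\epsilon^2\Big(1-\frac r{4\sqrt d}\Big)+r^2=\epsilon^2-\frac{\epsilon^4}{64d}\le(\epsilon-2\delta)^2 .$$

Thus (A3) holds with $\Lambda_2=d\ln(2/r)$, and Proposition 4.1 gives the result. □

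## C PROOF OF LEMMA 5.1

We use Šidák's inequality: for a centered Gaussian vector $(Y_i)$ and numbers $h_i\ge0$,

$$\mathbb P(|Y_i|\le h_i\text{ for all }i)\ge\prod_i\mathbb P(|Y_i|\le h_i).$$

*Proof.* Let $z_i$ be the centers of the balls. Put $m_i=Ve^{(\rho_i^2-n)/2}$, $\theta=3\ln n$ and $\sigma^2=\theta/n$, so that $N=n/(100\theta^2)$. For a point $x$, write

$$R_i=\|x-z_i\|,\qquad h_i=R_i^2-\rho_i^2+\theta-1 .$$

For real $g$, let $W_i(g)=\{x:h_i<2R_i\sigma g\}$.

**A volume estimate.** Take $x\in W_i(g)$ and write $R_i=\sqrt n+y$. Then

$$(R_i/\sqrt n)^n\le e^{\sqrt n\,y}=\exp\Big(\frac{R_i^2-n}2-\frac{y^2}2\Big),\qquad R_i^2<\rho_i^2-(\theta-1)+2\sqrt\theta\,g+2y\sigma g .$$

Since $y\sigma g-y^2/2\le\sigma^2g^2/2$, these inequalities confine $W_i(g)$ to a ball around $z_i$ and give

$$\mathrm{vol}\,W_i(g)\le m_i\exp\Big(-\frac{\theta-1}2+\sqrt\theta\,g+\frac{\sigma^2g^2}2\Big).\tag{5}$$

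Let $q_i(x)=\mathbb P(x\in W_i(g))$ for a standard normal $g$. Averaging (5) gives, for large $n$,

$$\int q_i\le\frac{m_i}{\sqrt{1-\sigma^2}}\exp\Big(-\frac{\theta-1}2+\frac\theta{2(1-\sigma^2)}\Big)\le2m_i .$$

Taking $g=1$ in (5) gives $\mathrm{vol}\,W_i(1)\le m_i\,n^{-3/2+o(1)}$.

**Choosing a starting point.** By (2), a uniform point of $Q$ lies in $\bigcup_iW_i(1)$ with probability $o(1)$. By Markov's inequality, it has $\sum_iq_i>4N$ with probability at most $1/2$. Fix $x\in Q$ for which neither event occurs. Then, for every $i$, we have $h_i\ge0$ and $q_i\le\mathbb P(g>1)<0.16$.

**Moving off all the balls.** Let $\xi\sim\mathcal N(0,\sigma^2I_n)$. Šidák's inequality gives

$$\mathbb P\big(2|\langle\xi,z_i-x\rangle|\le h_i\text{ for all }i\big)\ge\prod_i(1-2q_i)\ge e^{-3\sum_iq_i}\ge e^{-12N}.$$

Standard chi-squared tail bounds give

$$\mathbb P(\|\xi\|^2\le\theta-1)\le e^{-n/(4\theta^2)}=e^{-25N},\qquad\mathbb P(\|\xi\|^2>n)\le e^{-n}.$$

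For large $n$, some $\xi$ therefore satisfies all the slab constraints and $\theta-1<\|\xi\|^2\le n$. For this $\xi$ and every $i$,

$$\|x+\xi-z_i\|^2\ge R_i^2-h_i+\|\xi\|^2>\rho_i^2 .$$

The point $x+\xi$ is as required. □

## D PROOF OF LEMMA 5.2

*Proof.* Choose the $M$ words independently and uniformly. We show that each property fails with probability $o(1)$ as $d\to\infty$.

**Property (a).** For $h\in\mathcal H$, we have $\ln2-H(h/k)<0.333$. This follows from (3) and $H'(p)=2$. The number of words at distance $h$ from a given $\chi$ is binomial, with mean

$$M\binom kh2^{-k}\ge\frac{e^{0.017k}}{k+1}\ge d^3 .$$

By Chernoff's bound, it falls below $1-1/L$ times its mean with probability at most $e^{-d^3/(2L^2)}\le e^{-d/2}$. There are only $2^k(k+1)=d^{\mathcal O(1)}$ pairs $(\chi,h)$.

**Property (c).** For a real $u$ and a uniform sign $\varsigma$,

$$\mathbb E\,e^{-(u-b\varsigma)^2/2}=e^{-(u^2+b^2)/2}\cosh(bu)\le e^{-b^2/2},$$

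because $b<1$. Since $b^2=\gamma$, inequality (3) gives, for every fixed $v$,

$$\mathbb E\,G_{\mathcal C}(v)\le Me^{-\gamma k/2}\le e^{-0.03k}.\tag{6}$$

Property (c) now follows from Markov's inequality.

**Property (b).** Projecting $v$ onto $[-1,1]^k$ can only increase $G_{\mathcal C}(v)$. Rounding a point of this cube to the grid of mesh $1/k$ changes each squared distance by at most $4$. It suffices to prove $G_{\mathcal C}\le40\ln k$ on the grid, since $40e^2<300$.

At a grid point, $G_{\mathcal C}$ is a sum of independent variables in $[0,1]$. By (6) and Chernoff's bound, it exceeds $u=40\ln k$ with probability at most

$$(e\cdot e^{-0.03k}/u)^u\le k^{-1.2k}.$$

A union bound over the $(2k+1)^k$ grid points completes the proof. □

## E PROOF OF THEOREM 5.3

*Proof.* Put $n=d-Lk$, so that $Lk\le n\le d$. Write a point of $\mathbb R^d$ as a tag in $(\mathbb R^k)^L$ and a bulk vector in $\mathbb R^n$. By scaling, assume

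$$\epsilon^2=n+D_*,\qquad D_*=k(L-1)(a^2-b^2).$$

Since $0<a^2-b^2<1$, we have $\epsilon^2\le d$. The squared tolerance of the learner is thus at most $\epsilon^2+3$.

Let $Q\subset\mathbb R^n$ be a cube of side at least $8d^{3/2}$. Enlarge it by $2\sqrt d$ on every side to obtain a cube $Q^+$. Then $\mathrm{vol}(Q^+)\le2\,\mathrm{vol}(Q)$.

**Step 1: A one-coordinate optimum.** For a uniform sign $\varsigma$,

$$\mathbb E\,e^{-(u-a\varsigma)^2/2}=e^{-(u^2+a^2)/2}\cosh(au)\le F:=e^{-(a^2+b^2)/2}\cosh1\quad\text{for all }u\in\mathbb R.\tag{7}$$

Indeed, the logarithm of the middle expression is concave in $u^2$. It is stationary at $u=b$, because $a\tanh(ab)=b$.

Define

$$\alpha=\frac{e^{D_*/2}F^{k(L-1)}}M,\qquad K_0=\frac{\mathrm{vol}(Q)}{\alpha V},\qquad N_1=\Big\lfloor\frac{K_0N}{5\Gamma}\Big\rfloor .$$

We take $Q$ large enough that $K_0\ge1$ and $N_1\ge K_0N/(10\Gamma)$.

**Step 2: Forcing $LN_1$ experts.** The stream has $L$ stages. Stage $j$ continues as long as the pool has fewer than $jN_1$ experts, and it may be empty.

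At the start of stage $j$, call the existing experts *old*. Apply Lemma 5.2 to the $j$th blocks of their tags, and let $\mathcal C_j$ be the resulting code. Define a random tag $u$ with independent blocks. Block $j$ is $bc$ for a uniform word $c\in\mathcal C_j$, and every other block is uniform in $\{\pm a\}^k$.

Consider an expert with tag $v=(v_1,\dots,v_L)$. Among tasks with tag $u$, it covers either nothing or a bulk ball whose radius satisfies

$$\rho^2\le n+D_*+3-\|v-u\|^2 .$$

Give the expert weight $e^{(\rho^2-n)/2}$, or weight zero if it covers nothing. By (7), its expected weight is at most

$$e^{3/2}\,\mathbb E\,e^{(D_*-\|v-u\|^2)/2}\le e^{3/2}\alpha\,G_{\mathcal C_j}(v_j).$$

While stage $j$ continues, there are fewer than $LN_1$ old experts and fewer than $N_1$ new ones. Lemma 5.2(b) and (c) bound the expected total weight by

$$e^{3/2}\alpha\Big(\frac{LN_1}d+\Gamma N_1\Big)\le5\alpha\Gamma N_1\le\frac{N\,\mathrm{vol}(Q)}V .$$

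Some tag $u$ in the support therefore satisfies (2). By Lemma 5.1, there is a bulk vector $z$ within distance $\sqrt n$ of $Q$ such that $(u,z)$ is uncovered. Present this task.

Every presented task is a miss. Thus the stream has at most $LN_1$ tasks, and the final pool has at least $LN_1$ experts.

**Step 3: One random competitor serves every stage.** All codes and tasks are now fixed. Draw a competitor with tag $(bc_1,\dots,bc_L)$, where the $c_i\in\mathcal C_i$ are independent and uniform. Its bulk vector is independent and uniform in $Q^+$.

Fix a task $(u,z)$ of stage $j$, and let $D$ be the squared distance between the two tags. Any ball around $z$ of radius at most $\epsilon$ lies in $Q^+$. The probability that the competitor covers the task is therefore

$$\frac V{\mathrm{vol}(Q^+)}\,\mathbb E\Big(1+\frac{D_*-D}n\Big)_+^{n/2}.\tag{8}$$

With probability at least $1/M$, block $j$ of the competitor equals block $j$ of $u$. On this event,

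$$D=\sum_{i\ne j}\big(k(a-b)^2+4h_i\big),\tag{9}$$

where $h_i$ is the Hamming distance between $c_i$ and the sign pattern of $u_i$. Here we used $ab=1$. Since $p=e^{-1}/(2\cosh1)$, we also have the identity

$$\binom kh2^{-k}e^{-(k(a-b)^2+4h)/2}=F^k\binom khp^h(1-p)^{k-h}.$$

Apply Lemma 5.2(a) in every block $i\ne j$, and use $(1-1/L)^{L-1}\ge1/e$. The expectation in (8) is then at least

$$\frac\alpha e\;\widetilde{\mathbb E}\Big[\mathbf 1\{h_i\in\mathcal H\text{ for all }i\ne j\}\;e^{-(D_*-D)/2}\Big(1+\frac{D_*-D}n\Big)_+^{n/2}\Big].\tag{10}$$

Under $\widetilde{\mathbb E}$, the $h_i$ are independent $\mathrm{Bin}(k,p)$ variables and $D$ is given by (9).

Since $(a-b)^2+4p=a^2-b^2$, the mean of $D$ under this law is $D_*$. Its variance is $16k(L-1)p(1-p)\le2n$. Chebyshev's inequality gives $|D-D_*|\le3\sqrt n$ with probability at least $7/9$. By Hoeffding's inequality, some $h_i$ lies outside $\mathcal H$ with probability at most $2Le^{-8\cdot10^{-6}k}=o(1)$. Both favorable events thus hold with probability at least $1/2$.

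On their intersection, the inequality $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$, shows that the integrand in (10) is at least $e^{-9/2}$. Hence (10) is at least $\alpha/500$. By (8), the competitor covers each task of the stream with probability at least

$$\frac{\alpha V}{1000\,\mathrm{vol}(Q)}=\frac1{1000K_0}.$$

**Step 4: A small pool in hindsight.** Draw $\lceil2000K_0\ln d\rceil$ independent competitors. Each task is left uncovered with probability at most $d^{-2}$. For some outcome, at most $LN_1/d^2\le K_0$ tasks remain uncovered. Give each of them its own expert. This shows that

$$\mathrm{OPT}_t\le3000K_0\ln d .$$

Combining this with Step 2,

$$\frac{|E_t|}{\mathrm{OPT}_t}\ge\frac{LN_1}{3000K_0\ln d}\ge\frac{LN}{30000\,\Gamma\ln d}\ge c_0\,\frac{d^2}{\ln^4d\,\ln\ln d}.$$

Finally, enlarging $Q$ makes $N_1$, and hence the final pool, arbitrarily large. □
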